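# How far from D-optimal are monotonic designs for the correlation parameters of Ornstein–Uhlenbeck sheets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shifted Ornstein–Uhlenbeck sheet with known variance is observed without error at $n$ preassigned points of a rectangle. On monotonic sets, the supremum of the determinant of the Fisher information on the correlation parameters $\alpha,\beta$ is asymptotic to $n^2/(16\alpha^2\beta^2)$. We prove that no design, of any size or shape, gives more than twice this value. In the other direction, we construct designs which, as $n\to\infty$, gain a factor of at least $4/3$ in every rectangle. The factor tends to $1.599\ldots$ as both sides become long compared with the correlation lengths. This constant is best possible among designs closed under coordinatewise minimum, a class containing all monotonic sets and all grids. For arbitrary designs the largest asymptotic factor therefore lies between $1.599$ and $2$. Its exact value remains open.

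## 1 Introduction

Designs for correlated observations are usually optimized within a family on which the covariance matrix can be inverted by hand. For the Ornstein–Uhlenbeck (OU) process every design has this property, and the optimal designs were studied by Kiseľák and Stehlík (2008) and by Zagoraiou and Baldi Antognini (2009).

For the OU sheet two such families have been used. Baran, Sikolya and Stehlík (2015) treated grids, on which maximum likelihood had been analysed by Ying (1993). Baran and Stehlík (2015) considered the following condition.

**Condition D.** *The design points $(s_1,t_1),\dots,(s_n,t_n)$ satisfy $s_1<\dots<s_n$ and $t_1<\dots<t_n$.*

They computed the information on the correlation parameters and showed that its determinant has no maximizer under this condition. They proposed monotonic sets as benchmarks, and explicitly left aside the comparison with globally optimal designs.

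That comparison is the subject of this paper. Numerical work on covariance parameters points to clustered designs (Zhu and Stein, 2005; De Oliveira and Han, 2022), but does not bound what can be achieved. Castruccio (2026) proves information bounds valid for every design, in a class of fields which excludes separable ones such as the OU sheet.

Our main result bounds the D-criterion of an arbitrary design. It rests on an exact identity for the covariance of the best predictor, and needs no explicit inverse. We also find the sharp bound in the following class.

**Condition M.** *Together with any two points $(s,t)$ and $(s',t')$, the design contains their meet $(s,t)\wedge(s',t'):=(\min\{s,s'\},\min\{t,t'\})$.*

Monotonic sets and grids satisfy Condition M. The triangular factorization behind this class is due to Wilf (1968) and Lindström (1969), and the corresponding Markov property of set-indexed OU processes is studied by Balança and Herbin (2012). We use this structure to compute and optimize the Fisher information.

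Section 2 fixes the model, and Section 3 explains where the gain comes from. Section 4 treats Conditions D and M, and Section 5 arbitrary designs. Section 6 adds the trend parameter, Section 7 gives numerical values, and Section 8 lists what remains open. Proofs are in the Appendix.

## 2 Statistical model

Let $Y(s,t)=\theta+\varepsilon(s,t)$ on $\mathcal X=[a_1,b_1]\times[a_2,b_2]$, where $\varepsilon$ is a centred Gaussian field with
$$
\mathsf E\,\varepsilon(s,t)\varepsilon(s',t')=\sigma^2\exp(-\alpha|s-s'|-\beta|t-t'|),\qquad \alpha,\beta>0 .
$$
Throughout, $\sigma$ is known, and we take $\sigma=1$. The side lengths of $\mathcal X$, measured in correlation lengths, are
$$
\lambda_1:=\alpha(b_1-a_1)>0,\qquad \lambda_2:=\beta(b_2-a_2)>0 .
$$

A design $\xi$ is a set of $n$ distinct points of $\mathcal X$, chosen before any observation is made. Optimality is local, so designs may depend on $\alpha$ and $\beta$.

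Let $C$ be the covariance matrix of the observations, and put
$$
A:=\alpha\,C^{-1/2}\frac{\partial C}{\partial\alpha}C^{-1/2},\qquad
B:=\beta\,C^{-1/2}\frac{\partial C}{\partial\beta}C^{-1/2},\qquad
J:=\begin{bmatrix}\operatorname{tr}A^2&\operatorname{tr}AB\\ \operatorname{tr}AB&\operatorname{tr}B^2\end{bmatrix}.
$$
Thus $J/2$ is the Fisher information on $(\log\alpha,\log\beta)$. If $M_r$ denotes the information on $r=(\alpha,\beta)^\top$, we measure a design by its *gain*
$$
\Gamma(\xi):=\frac{16\alpha^2\beta^2}{n^2}\det M_r=\frac4{n^2}\det J .
$$
The normalization makes the gain of the best monotonic designs tend to $1$.

Two functions appear repeatedly:
$$
f(h):=\frac{2h}{e^{2h}-1},\qquad g(h):=f(h)^2+hf(h)=\frac{2h^2(e^{2h}+1)}{(e^{2h}-1)^2}.
$$
We set $f(0)=g(0)=1$, and let $f$, $g$ and $hf(h)$ vanish at $h=\infty$.

## 3 Motivating example: two crossed ladders

Consider a grid, and let $d_i$ and $h_j$ be the gaps before its $i$th column and its $j$th row, multiplied by $\alpha$ and $\beta$ respectively. Put $d_1=h_1=\infty$. By Theorem 2.2 of Baran, Sikolya and Stehlík (2015),
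$$
J=\sum_{(i,j)}\begin{bmatrix}g(d_i)&f(d_i)f(h_j)\\ f(d_i)f(h_j)&g(h_j)\end{bmatrix}. \tag{3.1}
$$

If the grid is fine in both directions, almost every summand is close to the singular matrix of ones. Such a grid gives information mainly on the product $\alpha\beta$.

Now take a *ladder*, consisting of many horizontal lines at scaled distance $h$, each sampled very densely. The typical summand becomes
$$
\begin{bmatrix}1&f(h)\\ f(h)&g(h)\end{bmatrix},
$$
and the best choice of $h$ gives a gain of about $1.295$. The existence of a best spacing for such grids was noted in Theorem 2.6 of the same paper.

A horizontal ladder favours $\alpha$, and a vertical one favours $\beta$. Dividing the points equally between the two suggests the gain $(1+g(h))^2-4f(h)^2$, whose maximum is
$$
\Gamma_*:=\max_{h\ge0}\big\{(1+g(h))^2-4f(h)^2\big\}=1.599\ldots, \tag{3.2}
$$
attained at $h_*\approx1.018$. The next section shows that this value can be approached, and that under Condition M it cannot be exceeded.

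## 4 Estimation of covariance parameters under Conditions D and M

We begin with the value of the monotonic benchmark. That it is not attained is Theorem 3 of Baran and Stehlík (2015).

**Theorem 1.** *For $n\ge3$ and every rectangle, the supremum of $\det M_r$ over the $n$-point designs satisfying Condition D is*
$$
\frac{\lfloor (n-1)^2/4\rfloor}{4\alpha^2\beta^2}.
$$

Order the plane coordinatewise, and write $y<x$ if $y\le x$ and $y\ne x$. To a design point $x=(s,t)$ attach the cell
$$
\Omega_x:=\big\{(u,v)\in(0,\infty)^2:\ (s-u/\alpha,\,t-v/\beta)\not\le y\ \text{ for all } y\in\xi \text{ with } y<x\big\}.
$$
Let $U,V$ be independent exponential variables with mean $1/2$. Let $d_x\in[0,\infty]$ be the length of the horizontal section of $\Omega_x$ at height $V$, and $h_x\in[0,\infty]$ the length of its vertical section at abscissa $U$.

Put $\pi_x:=\mathsf P((U,V)\in\Omega_x)$, and let $\mathsf E_x$ denote expectation conditional on this event. Outside this event both $d_x$ and $h_x$ are finite.

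**Theorem 2.** *If $\xi$ satisfies Condition M, then*
$$
J_{11}=\sum_{x\in\xi}\Big\{\big(\mathsf E_xf(d_x)\big)^2+\mathsf E_x\big[d_xf(d_x)\big]\Big\},\qquad
J_{22}=\sum_{x\in\xi}\Big\{\big(\mathsf E_xf(h_x)\big)^2+\mathsf E_x\big[h_xf(h_x)\big]\Big\},
$$
$$
J_{12}=\sum_{x\in\xi}\Big\{\mathsf E_xf(d_x)\,\mathsf E_xf(h_x)+\frac2{\pi_x}\,\mathsf E\big[d_xh_x;\,(U,V)\notin\Omega_x\big]\Big\}.
$$

This contains the known formulas for monotonic sets and for grids. It also shows that (3.1) holds for every *lower set* of a grid, that is, every subset containing all grid points below any of its members. Indeed, the cells are then rectangles, and $d_xh_x=0$ outside them.

**Theorem 3.** *Every design satisfying Condition M has $\Gamma(\xi)\le\Gamma_*$, for all $n$ and all rectangles.*

**Theorem 4.** *Let $k\ge1$ be an integer, let $0<w\le1$, and let $h>0$ satisfy $(k-1)h<\min\{\lambda_1,\lambda_2\}$. Put $\bar f:=(1-1/k)f(h)$ and $\bar g:=(1-1/k)g(h)$. There are $n$-point designs $\xi_n\subset\mathcal X$ satisfying Condition M such that*
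$$
\lim_{n\to\infty}\Gamma(\xi_n)=\big(2-w(1-\bar g)\big)^2-4\big(1-w(1-\bar f)\big)^2 . \tag{4.1}
$$

These designs place a fraction $w$ of the points on two crossed ladders of $k$ lines each, and the rest on a small fine grid.

The choice $k=1$, $w=2/3$ is available in every rectangle and gives $4/3$. The choice $h=h_*$, $w=1$ gives values tending to $\Gamma_*$ as $k\to\infty$, which is possible when $\min\{\lambda_1,\lambda_2\}\to\infty$. Hence the constant in Theorem 3 is best possible.

## 5 Estimation of covariance parameters with arbitrary designs

Without Condition M we have no explicit inverse of $C$. The logarithmic derivatives of the spectral density with respect to $\log\alpha$ and $\log\beta$ lie in $[-1,1]$. So do the eigenvalues of $A$ and $B$, which gives only $\Gamma\le4$.

The matrices $I-A$ and $I-B$ can thus have eigenvalues in $[0,2]$. The next theorem shows that point observations keep a weighted mean of these eigenvalues below $4/3$.

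**Theorem 5.** *For every design of $n$ distinct points,*
$$
\operatorname{tr}(I-A)^2\le\tfrac43\operatorname{tr}(I-A),\qquad \operatorname{tr}(I-B)^2\le\tfrac43\operatorname{tr}(I-B). \tag{5.1}
$$
*Consequently $3J_{11}+3J_{22}-2J_{12}\le4n$ and $\Gamma(\xi)\le2$, that is,*
$$
\det M_r\le\frac{n^2}{8\alpha^2\beta^2}.
$$
*If $\lambda:=\max\{\lambda_1,\lambda_2\}\le2/3$, then also $\Gamma(\xi)\le4(2+\lambda)/(6-\lambda)$.*

The last assertion shows that the factor $4/3$, available in every rectangle, cannot be increased uniformly over rectangles.

Define the D-efficiency of the monotonic class by
$$
e_n:=\left(\frac{\sup\{\det M_r:\ |\xi|=n,\ \xi\text{ satisfies Condition D}\}}{\sup\{\det M_r:\ |\xi|=n\}}\right)^{1/2}.
$$
Theorems 1, 4 and 5 give, in every rectangle,
$$
\frac1{\sqrt2}\le\liminf_{n\to\infty}e_n\le\limsup_{n\to\infty}e_n\le\frac{\sqrt3}2 . \tag{5.2}
$$
The upper bound can be replaced by one tending to $\Gamma_*^{-1/2}<0.791$ as $\min\{\lambda_1,\lambda_2\}\to\infty$. For weakly correlated sheets, the asymptotic efficiency of the monotonic class thus lies between $70.7\%$ and $79.1\%$.

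## 6 Estimation of all parameters

When $\theta$ is also unknown, the information matrix $M$ is block diagonal and $\det M=M_\theta\det M_r$, where $M_\theta=\mathbf 1^\top C^{-1}\mathbf 1$. Let $R_n$ be the supremum of $\det M$ over all $n$-point designs, divided by its supremum under Condition D. Put
$$
\varrho:=\frac{(1+\lambda_1/2)(1+\lambda_2/2)}{1+(\lambda_1+\lambda_2)/2}.
$$

**Theorem 6.** *Fix the rectangle, and let $\Gamma_0$ be any of the limits (4.1) available in it, for instance $4/3$. Then*
$$
\Gamma_0\,\varrho\le\liminf_{n\to\infty}R_n\le\limsup_{n\to\infty}R_n\le2\varrho .
$$

Since $\varrho\to\infty$ when both sides grow, the loss caused by Condition D is unbounded once the trend is included.

## 7 Applications to two design regions

Table 1 evaluates the bounds on the unit square and on the highway region $[0,4]\times[0,3.2]$, both used by Baran and Stehlík (2015). The lower bounds on the gain come from (4.1) with $h=1$, and with $h\uparrow1$ in the first row. All entries refer to $n\to\infty$.

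| Region | $\alpha=\beta$ | $(k,w)$ | Largest gain | $e_n$ | $R_n$ |
|---|---|---|---|---|---|
| $[0,1]^2$ | $1$ | $(2,\,0.8)$ | $1.438$ to $2$ | $0.707$ to $0.834$ | $1.61$ to $2.25$ |
| $[0,4]\times[0,3.2]$ | $1$ | $(4,\,0.9)$ | $1.509$ to $2$ | $0.707$ to $0.814$ | $2.55$ to $3.40$ |
| $[0,4]\times[0,3.2]$ | $10$ | $(32,\,1)$ | $1.587$ to $2$ | $0.707$ to $0.794$ | $15.3$ to $19.3$ |

*Table 1: Asymptotic bounds on the improvement over monotonic designs.*

By Theorem 5, the crossed ladders in these examples have asymptotic D-efficiency at least $84\%$, $86\%$ and $89\%$ for $(\alpha,\beta)$ among all designs.

## 8 Conclusions

For the correlation parameters, with $\sigma$ known and $n$ large, the D-criterion of monotonic designs can always be improved by a factor $4/3$ and never by more than a factor $2$. Under Condition M, the supremum of the factor over all rectangles is exactly $\Gamma_*=1.599\ldots$.

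We have not determined whether a design violating Condition M can exceed $\Gamma_*$, nor the exact factor in a given rectangle. The results concern Fisher information, and they do not cover unknown $\sigma$, measurement error or sequential sampling.

## A Appendix

We use the following consequence of the arithmetic–geometric mean inequality, applied to the eigenvalues of a product of two matrices. If $J$ is a positive semidefinite $2\times2$ matrix and $0\le\gamma<2$, then
$$
J_{11}+J_{22}-\gamma J_{12}\ge\sqrt{(4-\gamma^2)\det J}. \tag{A.1}
$$

### A.1 Proof of Theorem 1

Put
$$
c(h):=h\coth h,\qquad L(h):=\coth h-\frac1h=\sum_{j\ge1}\frac{2h}{h^2+\pi^2j^2}.
$$
Then $c=1+hL$, $f=c-h$ and $g=cf$. Differentiation gives
$$
f'=-(1+L)f,\qquad g'=Sf',\qquad\text{where}\quad S:=2c-h-\frac1{1+L}. \tag{A.2}
$$
Since $c\ge\max\{1,h\}$, we have $S>0$. So $f$ and $g$ decrease strictly from $1$ to $0$.

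Under Condition D, let
$$
\ell_i:=\alpha(s_{i+1}-s_i)+\beta(t_{i+1}-t_i),\qquad p_i:=\alpha(s_{i+1}-s_i)/\ell_i .
$$
Theorem 2 of Baran and Stehlík (2015) reads $J=\sum_{i<n}g(\ell_i)\,(p_i,1-p_i)^\top(p_i,1-p_i)$. Hence
$$
\det J=\sum_{i<j}g(\ell_i)g(\ell_j)(p_i-p_j)^2 . \tag{A.3}
$$
The function $\sum_{i<j}(p_i-p_j)^2$ is convex on $[0,1]^{n-1}$. Its maximum is therefore attained at a vertex and equals $\lfloor(n-1)^2/4\rfloor$. As $g\le 1$, this bounds (A.3). The bound is approached by letting all $\ell_i\to0$ while $(p_i)$ tends to a maximizing vertex. $\square$

### A.2 Proof of Theorem 2

We may take $\theta=0$. With $\mathcal W$ a planar white noise,
$$
\varepsilon(x)=\int_{z\le x}\varphi(x-z)\,\mathcal W(dz),\qquad \varphi(s,t):=2\sqrt{\alpha\beta}\,e^{-\alpha s-\beta t}.
$$
Enumerate the design so that $y$ precedes $x$ whenever $y<x$.

Fix $x=(s,t)$, and describe a point $z\le x$ by the coordinates $(u,v)$ with $z=(s-u/\alpha,t-v/\beta)$. In these coordinates $\varphi(x-z)^2dz$ is the law of $(U,V)$.

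Let $y_1,\dots,y_m$ be the maximal design points among those with $y<x$. Number them so that their coordinates satisfy $u_1>\dots>u_m$ and $v_1<\dots<v_m$. For $y\le x$ with coordinates $(u,v)$, put
$$
Z(y):=e^{-u-v}\varepsilon(y)=\int_{z\le y}\varphi(x-z)\,\mathcal W(dz).
$$
By inclusion–exclusion,
$$
\mu:=\sum_{j=1}^mZ(y_j)-\sum_{j=2}^mZ(y_{j-1}\wedge y_j)
$$
is the part of the integral defining $\varepsilon(x)$ that comes from the complement of $\Omega_x$. By Condition M, it is a linear combination of earlier observations.

If $y$ is any earlier design point, then $x\wedge y$ is a design point and $x\wedge y<x$. So the quadrant below $y$ misses the cell of $x$, and $\varepsilon(x)-\mu$ is independent of $\varepsilon(y)$. Given the earlier observations, $\varepsilon(x)$ is therefore normal with mean $\mu$ and variance $\pi_x$.

By the chain rule for Fisher information, $x$ contributes
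$$
(\nabla\log\pi_x)(\nabla\log\pi_x)^\top+\frac2{\pi_x}\,\mathsf E\big[\nabla\mu\,\nabla\mu^\top\big] \tag{A.4}
$$
to $J$. Here $\nabla=(\alpha\partial_\alpha,\beta\partial_\beta)^\top$, and the observations are held fixed in the differentiation.

The point $y_{j-1}\wedge y_j$ has coordinates $(u_{j-1},v_j)$. Hence
$$
-\beta\partial_\beta\mu=\sum_{j=1}^m v_j\big(Z(y_j)-Z(y_{j-1}\wedge y_j)\big),
$$
with the subtracted term absent for $j=1$. The $j$th bracket is the integral over the strip $\{u_j\le u<u_{j-1},\ v\ge v_j\}$, where $u_0=\infty$. These strips partition the complement of $\Omega_x$, and $h_x=v_j$ on the $j$th one.

Thus $-\beta\partial_\beta\mu$ is the stochastic integral of $h_x\varphi$ over that complement. By symmetry, $-\alpha\partial_\alpha\mu$ is the integral of $d_x\varphi$. This gives the last term in the formula for $J_{12}$.

Given $U$, the probability of falling outside $\Omega_x$ is $e^{-2h_x}$. Therefore
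$$
\mathsf E(\beta\partial_\beta\mu)^2=\mathsf E\big[h_x^2e^{-2h_x}\big]=\tfrac12\pi_x\,\mathsf E_x\big[h_xf(h_x)\big].
$$
Finally, differentiating
$$
\pi_x=1-\sum_{j=1}^m e^{-2u_j-2v_j}+\sum_{j=2}^me^{-2u_{j-1}-2v_j}
$$
gives $\beta\partial_\beta\pi_x=\mathsf E[2h_xe^{-2h_x}]=\pi_x\,\mathsf E_xf(h_x)$. The derivatives in $\alpha$ are analogous, and substitution in (A.4) completes the proof. $\square$

### A.3 Proof of Theorem 3

We first show that the function $S$ of (A.2) decreases and then increases, and that it is increasing on $[1,\infty)$. We have
$$
S'=2c'-1+\frac{L'}{(1+L)^2},\qquad S''=2c''+\frac{L''}{(1+L)^2}-\frac{2L'^2}{(1+L)^3}.
$$
Here $L'=h^{-2}-\sinh^{-2}h>0$. The series for $L$ gives $L'\le1/3$ and $L''\ge-2h/15$, and shows that $L/h$ is decreasing. Hence $c''=2(L/h)(h/\sinh h)^2$ is positive and decreasing.

Since $c''(1)>0.45$, on $[0,1]$ we get $S''>0.9-2/15-2/9>0$. Since $c'(1)>0.58$, we have $S'>0$ on $[1,\infty)$. Together with $S'(0)=-2/3$, this proves the claim.

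Direct evaluation gives the following values, rounded to four decimals.

| $h$ | $f$ | $g$ | $S$ | $4f/(1+g)$ |
|---|---|---|---|---|
| $0.2$ | $0.8133$ | $0.8241$ | $0.8889$ | |
| $1$ | $0.3130$ | $0.4110$ | $0.8645$ | $0.8874$ |
| $1.04$ | $0.2970$ | $0.3970$ | $0.8786$ | $0.8503$ |

So there is $h_*\in(1,1.04)$ with
$$
\gamma:=S(h_*)=\frac{4f_*}{1+g_*}\in(0.864,\,0.879),\qquad f_*:=f(h_*),\quad g_*:=g(h_*).
$$
Put $\psi:=g-1+\gamma(1-f)$, so that $\psi(0)=0$ and $\psi'=(S-\gamma)f'$. Since $S(0.2)>\gamma>S(1)$, there is $h_0\in(0.2,1)$ such that $\psi$ decreases on $[0,h_0]$, increases on $[h_0,h_*]$, and decreases afterwards.

The table gives $0.004<\psi(1)<0.015$, and
$$
0\le\psi(h_*)-\psi(1)\le\big(\gamma-S(1)\big)\big(f(1)-f(1.04)\big)<0.001 .
$$
Consequently $\psi\le0$ on $[0,0.2]$, and $\psi_*:=\psi(h_*)$ is the global maximum of $\psi$, with $0<\psi_*<0.016$.

We claim that for all $d,h\in[0,\infty]$,
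$$
g(d)+g(h)-\gamma f(d)f(h)\le2-\gamma+\psi_*=1+g_*-\gamma f_* . \tag{A.5}
$$
The left side equals
$$
2-\gamma+\psi(d)+\psi(h)-\gamma(1-f(d))(1-f(h)).
$$
If $d\le0.2$ or $h\le0.2$, the claim is immediate. Otherwise both $1-f(d)$ and $1-f(h)$ exceed $1/6$, and the claim follows from $\gamma/36>0.024>\psi_*$.

By Theorem 2 and Jensen's inequality,
$$
J_{11}\le\sum_x\mathsf E_xg(d_x),\qquad J_{22}\le\sum_x\mathsf E_xg(h_x),\qquad J_{12}\ge\sum_x\mathsf E_xf(d_x)\,\mathsf E_xf(h_x).
$$
For each $x$, integrate (A.5) against the product of the laws of $d_x$ and $h_x$ under $\mathsf E_x$. Summing over $x$ yields
$$
J_{11}+J_{22}-\gamma J_{12}\le n(1+g_*-\gamma f_*).
$$
By (A.1) and the choice of $\gamma$,
$$
\Gamma(\xi)\le\frac{4(1+g_*-\gamma f_*)^2}{4-\gamma^2}=(1+g_*)^2-4f_*^2 .
$$
It remains to identify the right side with (3.2). The matrix with diagonal entries $(1+g(h))/2$ and off-diagonal entry $f(h)$ is positive semidefinite, because $g\ge f^2$. Applying (A.1) to it, together with (A.5) for $d=0$, shows that $h_*$ attains the maximum in (3.2). $\square$

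### A.4 Proof of Theorem 4

Put $\eta:=(\min\{\lambda_1,\lambda_2\}-(k-1)h)/n$. Let $z_i:=(i-1)h$ for $1\le i\le k$, and $z_{k+i}:=z_k+i\eta$ for $1\le i\le n$. With
$$
N_1:=\lfloor wn/(2k)\rfloor,\qquad N_2:=\lfloor\sqrt{(1-w)n}\rfloor,
$$
take the points $(a_1+z_i/\alpha,\ a_2+z_j/\beta)$ whose integer indices $(i,j)$ lie in
$$
\big([1,N_1]\times[1,k]\big)\cup\big([1,k]\times[1,N_1]\big)\cup[1,N_2]^2 .
$$
There are at most $n$ and at least $n-O(\sqrt n)$ such points. Extend the first row until there are exactly $n$. The result is a lower set of a grid in $\mathcal X$, so Condition M and (3.1) hold.

All entries of the summands in (3.1) lie in $[0,1]$, so $O(\sqrt n)$ points are negligible. Since $f(\eta)\to1$ and $g(\eta)\to1$,
$$
\frac Jn\longrightarrow\frac w2\begin{bmatrix}1&\bar f\\ \bar f&\bar g\end{bmatrix}+\frac w2\begin{bmatrix}\bar g&\bar f\\ \bar f&1\end{bmatrix}+(1-w)\begin{bmatrix}1&1\\1&1\end{bmatrix}.
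$$
Four times the determinant of this limit is (4.1). $\square$

### A.5 Proof of Theorem 5

After rescaling the axes we may evaluate everything at $\alpha=\beta=1$. Put $P:=I-A$ and $Q:=I-B$. By symmetry it suffices to prove (5.1) for $Q$. Below, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$ and $\|X\|^2=\langle X,X\rangle$, and the subscripts $t,u$ denote partial derivatives.

**Step 1: an integral representation.** Choose $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^n$ with $\mathbf v_i^\top\mathbf v_j=e^{-|s_i-s_j|}$. Let $\Phi(t)$, $t\in\mathbb R$, be the matrix with columns $e^{-|t-t_i|}\mathbf v_i$, and put
$$
F(t):=\Phi(t)C^{-1/2},\qquad H(t,u):=F(t)F(u)^\top .
$$
One may view the data as observations $\mathbf v_i^\top\mathbf Z(t_i)$ of a vector $\mathbf Z$ of independent OU processes. Then $H$ is the covariance of the best predictor of $\mathbf Z$.

The identity $\int e^{-|t-a|-|t-b|}dt=(1+|a-b|)e^{-|a-b|}$ gives $\int\Phi^\top\Phi\,dt=C-\partial_\beta C$. Thus $Q=\int F^\top F\,dt$ is positive semidefinite, and
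$$
\operatorname{tr}Q=\int\operatorname{tr}H(t,t)\,dt,\qquad \operatorname{tr}Q^2=2\iint_{t<u}\|H(t,u)\|^2\,dt\,du . \tag{A.6}
$$
Since $\Phi(t_j)^\top\mathbf v_j$ is the $j$th column of $C$, we also have
$$
H(t,t_j)\mathbf v_j=e^{-|t-t_j|}\mathbf v_j. \tag{A.7}
$$

**Step 2: the design points produce no singular terms.** On the half-plane $t\le u$, define
$$
W(t,u):=I-e^{u-t}H(t,u),\qquad N(t,u):=\|W(t,u)\|^2 .
$$
Let $T:=\{t_1,\dots,t_n\}$. The function $W$ is continuous, and it is smooth on each of the finitely many pieces cut out by the lines $t\in T$ and $u\in T$. On these pieces $F''=F$, so
$$
W_{uu}=2W_u,\qquad W_{tt}=-2W_t .
$$

Across a line $u=\tau\in T$, with $t<\tau$, the jumps of $W_u$ and $W_{tu}$ are sums of matrices $\mathbf c\,\mathbf v_j^\top$ with $t_j=\tau$. By (A.7), $W(t,\tau)\mathbf v_j=0$, and hence $W_t(t,\tau)\mathbf v_j=0$ for $t\notin T$. These jumps are therefore orthogonal to both $W$ and $W_t$. The symmetric statement holds across the lines $t=\tau$. This has two consequences.

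First, $N_u=2\langle W,W_u\rangle$ and $N_t=2\langle W,W_t\rangle$ are continuous and piecewise smooth on $t<u$.

Second, for fixed $t\notin T$, the function
$$
\omega(u):=\langle W_t,W_u\rangle-\langle W,W_{tu}\rangle
$$
extends continuously across $T$, and it satisfies $\omega'=2\omega$ off $T$. For $u>\max T$ the function $W$ does not depend on $u$, so $\omega$ vanishes there. Hence $\omega=0$ on all of $(t,\infty)$.

It follows that, on each piece,
$$
\|W_u\|^2=\tfrac12N_{uu}-N_u,\qquad \|W_t\|^2=\tfrac12N_{tt}+N_t,\qquad \langle W_t,W_u\rangle=\tfrac14N_{tu}. \tag{A.8}
$$

**Step 3: an exact identity.** For $x\ge0$ put
$$
\nu(x):=\int\big(n-N(t,t+x)\big)\,dt .
$$
The function $n-N$ and its piecewise derivatives of order at most two are bounded by a constant times $e^{u-t-|t|-|u|}$. This last function is at most $1$, and its integral along the line $u=t+x$ is $1+x$. Therefore $\nu'$ is locally Lipschitz on $(0,\infty)$, and $\nu'(x)=O(1+x)$.

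Along such a line, the total derivatives of $N$, $N_t$ and $N_u$ integrate to zero. With all integrals taken along this line, we obtain, for almost every $x$,
$$
\int N_t=-\int N_u=\nu',\qquad \int N_{tt}=\int N_{uu}=-\int N_{tu}=-\nu'' .
$$
Now (A.8) gives
$$
\int\|W_t-W_u\|^2(t,t+x)\,dt=2\nu'(x)-\tfrac32\nu''(x).
$$
Multiply by $e^{-4x/3}$ and integrate over $x>0$. The right side is then a total derivative, and its integral is $\frac32\nu'(0+)$.

To evaluate both sides, note that
$$
W_t-W_u=e^{u-t}(2H+H_u-H_t).
$$
At a diagonal point with $t\notin T$, the matrix $H$ is symmetric, while $H_u-H_t=FF'^\top-F'F^\top$ is antisymmetric. Dominated convergence thus gives
$$
\nu'(0+)=\int\langle W,W_t-W_u\rangle(t,t)\,dt=2\int\big(\operatorname{tr}H(t,t)-\|H(t,t)\|^2\big)\,dt .
$$
Put $y_\tau(x):=H(\tau-x/2,\tau+x/2)$, so that $y_\tau'=(H_u-H_t)/2$. Combining the last three displays with (A.6), we arrive at
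$$
\operatorname{tr}Q=\int_{\mathbb R}\Big(\|y_\tau(0)\|^2+\frac43\int_0^\infty e^{2x/3}\,\|y_\tau(x)+y_\tau'(x)\|^2\,dx\Big)\,d\tau . \tag{A.9}
$$

**Step 4: a Hardy-type inequality.** We use the classical device of completing a square with a Riccati supersolution. Put
$$
z:=e^{-2x/3}\in(0,1],\qquad \phi(x):=\frac{9-z}{4(3-z)} .
$$
Then $\phi(0)=1$ and $\phi'=-z/(3-z)^2$, and
$$
2\phi-\phi'-\tfrac34z\phi^2-\tfrac32=\frac{z(1-z)(13+3z)}{64(3-z)^2}\ge0 .
$$
For $y=y_\tau$ it follows that
$$
\frac4{3z}\|y+y'\|^2-\big(\phi\|y\|^2\big)'
=\frac4{3z}\big\|y+y'-\tfrac34z\phi\,y\big\|^2+\big(2\phi-\phi'-\tfrac34z\phi^2\big)\|y\|^2\ge\tfrac32\|y\|^2 .
$$
Integrate over $x>0$, using $y(x)\to0$ as $x\to\infty$. The integrand of the $\tau$-integral in (A.9) is then at least $\frac32\int_0^\infty\|y_\tau\|^2dx$. By (A.6), $\operatorname{tr}Q\ge\frac34\operatorname{tr}Q^2$, which is (5.1).

**Step 5: the determinant.** Suppose that $\operatorname{tr}P^2\le\kappa\operatorname{tr}P$ and $\operatorname{tr}Q^2\le\kappa\operatorname{tr}Q$, where $1\le\kappa<2$. Put $\gamma:=2-\kappa$. Then
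$$
J_{11}\le n-\gamma\operatorname{tr}P,\qquad J_{22}\le n-\gamma\operatorname{tr}Q .
$$
Since $P$ and $Q$ are positive semidefinite, $\operatorname{tr}PQ\ge0$, and so
$$
J_{12}\ge n-\operatorname{tr}P-\operatorname{tr}Q .
$$
Hence $J_{11}+J_{22}-\gamma J_{12}\le\kappa n$, and (A.1) gives
$$
\Gamma(\xi)\le\frac{4\kappa}{4-\kappa}.
$$
Taking $\kappa=4/3$ proves the linear inequality and the bound $\Gamma\le2$.

For the last assertion, let $\mathcal I$ be an interval of length $\lambda$ containing all the $t_i$. The matrix with entries
$$
\frac\lambda2-|t_i-t_j|=\frac12\int_{\mathcal I}\operatorname{sgn}(t_i-u)\operatorname{sgn}(t_j-u)\,du
$$
is positive semidefinite. So is its Schur product with $C$, which equals $\frac\lambda2C+\partial_\beta C$. Thus the eigenvalues of $Q$, and likewise those of $P$, are at most $1+\lambda/2$. We may therefore take $\kappa=1+\lambda/2$. $\square$

### A.6 Proof of Theorem 6

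Under Condition D, Baran and Stehlík (2015) show that, in the notation of Section A.1,
$$
M_\theta=1+\sum_i\tanh(\ell_i/2)\le1+(\lambda_1+\lambda_2)/2 .
$$
Place half of the points equidistantly along the bottom side of $\mathcal X$ and the other half along its right side. Perturb them slightly so that Condition D holds. As $n\to\infty$, $M_\theta$ tends to the above bound, and $\Gamma\to1$ by (A.3). With Theorem 1, the supremum of $\det M$ under Condition D is therefore asymptotic to
$$
\Big(1+\frac{\lambda_1+\lambda_2}2\Big)\frac{n^2}{16\alpha^2\beta^2}.
$$

On a grid, Theorem 2.1 of Baran, Sikolya and Stehlík (2015) gives
$$
M_\theta=\Big(1+\sum_{i\ge2}\tanh\frac{d_i}2\Big)\Big(1+\sum_{j\ge2}\tanh\frac{h_j}2\Big)\le\Big(1+\frac{\lambda_1}2\Big)\Big(1+\frac{\lambda_2}2\Big).
$$
Every design is contained in a grid, and adding observations cannot decrease an information matrix. So this bound holds for all designs, and Theorem 5 gives $\limsup R_n\le2\varrho$.

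Conversely, let $m:=\lfloor n^{1/4}\rfloor$. Take the design of Theorem 4 with $n-m^2$ points, and add an equidistant $m\times m$ grid spanning $\mathcal X$. If some points coincide, add arbitrary further points to reach $n$. Then
$$
M_\theta\to(1+\lambda_1/2)(1+\lambda_2/2)\qquad\text{and}\qquad\liminf\Gamma\ge\Gamma_0,
$$
so $\liminf R_n\ge\Gamma_0\varrho$. $\square$
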